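# A One-Stopping-Time Proof of a Corrected Temporal Logic Guarantee for Switched Linear Stochastic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the main theorem of Xu, Julius, Topcu and Chow (2019) on controller synthesis under metric temporal logic (MTL) specifications. It concerns switched linear systems with additive Brownian noise, fixed switching times and an open-loop input. It asserts that if the noise-free trajectory satisfies the specification with an explicit margin, then the stochastic trajectory satisfies it with probability greater than $1-\epsilon$. Scalar examples show that the theorem is false as printed. We prove a corrected version from Itô's formula and a single stopping time, assuming a quadratic Lyapunov inequality in each mode and an inclusion of ellipsoids at each switch. The correction replaces one constant in the margin and, for negative decay rates, one exponent in the inclusion. For nonnegative decay rates, we recover the printed theorem, with its own margin, whenever an explicit constant $\kappa$ is at most $\max\{1,1/(2\epsilon\ln(2/\epsilon))\}$. This threshold is asymptotically sharp as $\epsilon\to0$, and the parameters of the original case study lie below it.

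## I. Introduction

Frequency regulation in a grid with wind generation involves deadlines. After a fault, the frequency must return to a prescribed band in time and then stay there, although the wind is random. Xu, Julius, Topcu and Chow [1] express such requirements in MTL and reduce the design to a deterministic problem. They tighten each constraint by a margin and compute an input for the noise-free model. Their Theorem 1, which reappears in [2], says that the same input works for the noisy model with probability greater than $1-\epsilon$.

This paper gives a short proof of that guarantee. The statement needs a correction first: **Theorem 1 of [1] is false in its printed generality, so it cannot be proved verbatim.** We prove a corrected theorem for the same systems and specifications, and determine a range in which it implies the printed one.

### A. Related Works

The argument in [1], [2] imports a probability bound from Julius and Pappas [3], applies it separately in each mode, and multiplies the resulting probabilities. We keep its division of the error into an initial part and a noise part, and its passage from ellipsoids to linear constraints.

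The closest later results are the probabilistic tubes of Liu, Jafarpour and Chen [4] and of Liu, Ma, Yu and Chen [5], which are applied to temporal logic in [6]. They cover nonlinear systems, and their radii already contain the exponential factor that is missing in [1]. Their proofs use moment generating functions averaged over a sphere, together with affine martingales. Their constants depend on the dimension, and their metric is constant or differentiable in time.

The tools used here are classical. Stopping a Lyapunov function at an exit time goes back to Kushner [7]. Comparing Lyapunov functions at switches is standard [8]. The hyperbolic cosine of a norm is the device of Pinelis [9], and a discrete-time version with changing norms appears in [10, Lemma 12.6]. Related dimension-free tail bounds are known for continuous martingales [11] and for stochastic convolutions [12]. We claim none of these techniques as new.

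### B. Contributions and Advantages

**1. One stopping time for the whole trajectory.** We rescale the Lyapunov functions of the modes so that they never jump upward, and stop the resulting process once. This removes the imported bound, the conditioning and the product over modes. Propositions 1 and 2, followed by a triangle inequality, give the complete proof of the corrected guarantee (Theorem 1).

**2. The range of validity of the original margin.** For any fixed system that meets the hypotheses of [1] with nonnegative decay rates, the printed guarantee holds for all sufficiently small $\epsilon$, under an explicit condition (Corollary 1). Three scalar examples show that each part of the correction is needed. The first also shows that the condition is asymptotically sharp (Theorem 2).

We do not treat the feedback results, Theorems 2 and 3 of [1].

## II. Preliminaries

### A. Switched Stochastic Control Systems

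Fix times $0=t_0<t_1<\dots<t_{N+1}=T$. Let $T_i=t_{i+1}-t_i$ and $I_i=[t_i,t_{i+1})$, with $T$ included in $I_N$. We index the modes in the order in which they are visited.

**Definition 1 (Trajectories).** Let $u$ be a bounded measurable deterministic input, and let $w$ be a standard vector Brownian motion. The *stochastic trajectory* $x$ and the *nominal trajectory* $x^*$ are continuous $\mathbb R^n$-valued solutions of

$$
dx=(A_ix+B_iu)\,dt+\Sigma_i\,dw,\qquad \dot x^*=A_ix^*+B_iu,\qquad t\in I_i .
$$

We write $A$ and $\Sigma$ for the functions of time that equal $A_i$ and $\Sigma_i$ on $I_i$.

### B. Metric Temporal Logic (MTL)

As in [1], the specifications have the form

$$
\varphi=\bigwedge_{k=1}^{\eta}\Box_{[\tau_k,T]}\bigwedge_{\nu=1}^{n_k}\left(a_{k,\nu}^\top x+c_{k,\nu}^\top u<b_{k,\nu}\right),
$$

where $\Box$ means "always" and the $a_{k,\nu}$ are unit vectors. The robustness degree [13] of a trajectory is

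$$
[[\varphi]](x)=\min_{k,\nu}\ \inf_{t\in[\tau_k,T]}\left(b_{k,\nu}-a_{k,\nu}^\top x(t)-c_{k,\nu}^\top u(t)\right).
$$

We say that $x$ *satisfies* $\varphi$ if $[[\varphi]](x)\ge0$, and *violates* it otherwise. In [1] the regions described by the successive conjuncts are nested. We do not need this.

## III. Stochastic Control Bisimulation Function

### A. The Noise-Free Error

Each mode has a matrix $M_i\succ0$, a decay rate $\mu_i\in\mathbb R$ and a level $r_i\ge0$. Put

$$
\alpha_i=\operatorname{tr}(\Sigma_i^\top M_i\Sigma_i),\qquad 
\mathcal B_i(c,r)=\{v:(v-c)^\top M_i(v-c)\le r\}.
$$

We use two hypotheses.

- **(H1)** $A_i^\top M_i+M_iA_i+\mu_iM_i\preceq0$ for $0\le i\le N$.
- **(H2)** $\mathcal B_{i-1}\big(x^*(t_i),\,r_{i-1}e^{-\mu_{i-1}T_{i-1}}\big)\subset\mathcal B_i\big(x^*(t_i),\,r_i\big)$ for $1\le i\le N$.

In [1], the exponent in (H2) is $-\mu_{i-1}T_{i-1}/2$. We call that version **(H2′)**. If all $\mu_i\ge0$, then (H2′) implies (H2).

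For $t\in I_i$, define

$$
H(t)=e^{\mu_i(t-t_i)}M_i,\qquad \|v\|_t^2=v^\top H(t)v .
$$

The function $\|x-\tilde x\|_t^2$ is the bisimulation function of [1]. Hypothesis (H1) says that, inside each mode,

$$
\dot H+A^\top H+HA\preceq0. \tag{1}
$$

**Proposition 1.** *Assume (H1) and (H2). If $\dot d=Ad$ and $\|d(0)\|_0^2\le r_0$, then $\|d(t)\|_t^2\le r_i$ for every $i$ and every $t\in I_i$.*

*Proof.* By (1), $\|d(t)\|_t^2$ is nonincreasing inside each mode. By (H2), if its left limit at $t_i$ is at most $r_{i-1}$, then its value at $t_i$ is at most $r_i$. ∎

### B. The Noise Across Switches

Choose weights backward in time by

$$
g_N=1,\qquad g_{i-1}=\max\left\{1,\ g_i\,e^{-\mu_{i-1}T_{i-1}}\lambda_{\max}(M_{i-1}^{-1}M_i)\right\},
$$

and put $W(t)=g_iH(t)$ on $I_i$. Then $W$ satisfies (1), $W\succeq H$, and $W(t_i)\preceq W(t_i-)$. The total noise measured by $W$ is

$$
S=\int_0^T\operatorname{tr}(\Sigma^\top W\Sigma)\,dt=\sum_{i=0}^Ng_i\,\alpha_i\int_0^{T_i}e^{\mu_it}\,dt. \tag{2}
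$$

All weights equal $1$ if the modes share one matrix $M$ and all $\mu_i\ge0$. They also equal $1$ if (H2) holds and $r_0\ge\dots\ge r_N>0$, since (H2) then gives $H(t_i)\preceq H(t_i-)$.

**Proposition 2.** *Assume (H1), and let $dy=Ay\,dt+\Sigma\,dw$ with $y(0)=0$. If $\gamma>S>0$, then*

$$
\mathbb P\left\{\sup_{0\le t\le T}\|y(t)\|_t^2>\gamma\right\}<\min\left\{\frac S\gamma,\ 2e^{-\gamma/(2S)}\right\}.
$$

*Proof.* Let $V=y^\top Wy$ and $s(t)=\int_0^t\operatorname{tr}(\Sigma^\top W\Sigma)\,dt'$. By Itô's formula and (1),

$$
dV\le ds+dm,\qquad dm=2y^\top W\Sigma\,dw. \tag{3}
$$

This holds on all of $[0,T]$, because $V$ can only jump downward at a switch.

Let $E$ be the event that $V$ exceeds $\gamma$ on $[0,T]$. Since $W\succeq H$, it suffices to bound $\mathbb P(E)$. Put $\theta=\inf\{t:V(t)>\gamma\}\wedge T$. By right-continuity, $V(\theta)\ge\gamma$ on $E$. Before $\theta$ the process $y$ is bounded, so all stochastic integrals below, stopped at $\theta$, have mean zero.

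*First bound.* Taking expectations in (3) at $\theta$ gives

$$
\gamma\,\mathbb P(E)+\mathbb E[V(T);E^c]\le\mathbb E\,V(\theta)\le S .
$$

In particular $\mathbb P(E^c)>0$. Also $V(T)>0$ almost surely, since $y(T)$ is Gaussian and its covariance is nonzero when $S>0$. Hence $\mathbb P(E)<S/\gamma$.

*Second bound.* For $\lambda>0$, let

$$
F(v)=\cosh(\lambda\sqrt v)=\sum_{j\ge0}\frac{\lambda^{2j}v^j}{(2j)!}.
$$

On $[0,\infty)$ we have $F',F''\ge0$ and $F'+2vF''=\lambda^2F/2$. The Cauchy–Schwarz inequality gives $d\langle m\rangle=4|\Sigma^\top Wy|^2dt\le4V\,ds$. So Itô's formula and (3) yield

$$
dF(V)\le\tfrac12\lambda^2F(V)\,ds+F'(V)\,dm .
$$

Thus $e^{-\lambda^2s/2}F(V)$, which starts at $1$, has expectation at most $1$ at time $\theta$. It follows that

$$
\mathbb P(E)\le\frac{e^{\lambda^2S/2}}{\cosh(\lambda\sqrt\gamma)}<2e^{\lambda^2S/2-\lambda\sqrt\gamma}.
$$

Take $\lambda=\sqrt\gamma/S$. ∎

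The first bound alone gives a guarantee of the type stated in [1], with margin constant $S/\epsilon$. The second bound lets us retain the original constant over a wider range.

## IV. Stochastic Controller Synthesis

### A. Feedforward Controller Synthesis

The last hypothesis, unchanged from [1], relates the constraints to the ellipsoids.

- **(H3)** The numbers $z^i_{k,\nu}>0$ satisfy $(z^i_{k,\nu})^2a_{k,\nu}a_{k,\nu}^\top\preceq M_i$.

For $\gamma\ge0$, let $\varphi_\gamma$ be the formula obtained from $\varphi$ by replacing $b_{k,\nu}$ with $b_{k,\nu}-\Delta_{k,\nu}(t)$, where

$$
\Delta_{k,\nu}(t)=\frac{\sqrt{r_i}+\sqrt\gamma}{z^i_{k,\nu}}\;e^{-\mu_i(t-t_i)/2},\qquad t\in I_i .
$$

**Theorem 1.** *Assume (H1)–(H3). Let $0<\epsilon<1$ and*

$$
\gamma\ \ge\ S\,\min\left\{\frac1\epsilon,\ 2\ln\frac2\epsilon\right\}. \tag{4}
$$

*If the nominal trajectory satisfies $\varphi_\gamma$, then for every initial state $x(0)\in\mathcal B_0(x^*(0),r_0)$,*

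$$
\mathbb P\{[[\varphi]](x)\ge0\}>1-\epsilon. \tag{5}
$$

*Proof.* See Appendix. ∎

Since $S$ does not depend on $u$, the synthesis problem keeps the form it has in [1]: minimize the control cost subject to $[[\varphi_\gamma]](x^*)\ge0$.

We call Theorem 1 of [1] the *printed claim*. It asserts (5) under (H1), (H2′) and (H3), when the nominal trajectory satisfies $\varphi_{\hat\gamma}$ with

$$
\hat\gamma=\frac{\bar\alpha T}{\epsilon},\qquad\bar\alpha=\max_i\alpha_i .
$$

To compare the two statements, put $\kappa=S/(\bar\alpha T)$, with $\kappa=0$ if there is no noise.

**Corollary 1.** *Let all $\mu_i\ge0$ and $0<\epsilon<1$. The printed claim holds whenever*

$$
\kappa\le K(\epsilon):=\max\left\{1,\ \frac1{2\epsilon\ln(2/\epsilon)}\right\}. \tag{6}
$$

*In particular, for fixed system and Lyapunov data with all $\mu_i\ge0$, it holds for all sufficiently small $\epsilon$. If all $\mu_i=0$ and all $g_i=1$, it holds for every $\epsilon\in(0,1)$.*

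*Proof.* Here (H2′) implies (H2), and (6) is exactly (4) for $\gamma=\hat\gamma$. We have $K(\epsilon)\to\infty$ as $\epsilon\to0$. In the last case, (2) gives $\kappa\le1$. ∎

One could also read $\bar\alpha$ in [1] as an upper bound for $\operatorname{tr}(\Sigma^\top H\Sigma)$ over the whole horizon. If all $\mu_i\ge0$ and all $g_i=1$, then $S\le\bar\alpha T$ under that reading, and Theorem 1 gives the claim for every $\epsilon\in(0,1)$. Example (ii) below shows that this reading does not rescue the claim for general switches.

### B. Necessity of the Correction

Let $Q(v)$ be the probability that a standard normal variable exceeds $v$.

**Theorem 2.** *Fix $0<\epsilon<1$ and $\kappa>1$. There are scalar examples that meet every hypothesis of the printed claim and violate $\varphi$ with the following probabilities:*

*(i) $2Q(1/\sqrt{\kappa\epsilon})$, with one mode, a positive rate and $S/(\bar\alpha T)=\kappa$;*

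*(ii) $Q(1/\sqrt{\kappa\epsilon})$, with two modes, zero rates and $S/(\bar\alpha T)=\kappa$;*

*(iii) $1$, with two modes, negative rates and no noise.*

*Proof.* See Appendix. ∎

As $\kappa\to\infty$, the first two probabilities tend to $1$ and $1/2$. For instance, example (i) with $\mu_0T=10$ and $\epsilon=0.05$ violates the specification with probability above $0.92$.

Each example corresponds to one step of [1].

- **(i)** The generator computed in equation (9) of [1] omits the factor $e^{\mu t}$. The integrals in (2) restore it.
- **(ii)** The single-mode bound assumes that the noisy and noise-free trajectories start the mode at the same point. After a switch they generally do not. The weights $g_i$ account for the inherited noise.
- **(iii)** The levels $r_i$ bound squared distances, so they evolve by the factor $e^{-\mu t}$. For negative rates, (H2′) is too weak and must be replaced by (H2).

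Example (i) also measures the sharpness of (6). Define $q_\epsilon$ by $2Q(q_\epsilon)=\epsilon$. The example refutes the printed claim at every $\kappa>1$ with $\kappa\ge1/(\epsilon q_\epsilon^2)$. Since $q_\epsilon^2\sim2\ln(1/\epsilon)$ as $\epsilon\to0$, this threshold is asymptotic to $K(\epsilon)$. For $\epsilon=0.05$, the claim holds for all systems with nonnegative rates and $\kappa\le2.71$, and it has a counterexample at every $\kappa\ge5.21$.

## V. Wind Turbine Generator Case Study

The four-bus study in [1] uses $\mu=0.1$, $T=5$ and $\epsilon=0.05$, and its first switch occurs at the end of that horizon. Therefore

$$
\kappa=\frac{e^{0.5}-1}{0.5}<1.3 .
$$

Corollary 1 thus validates the margin formula at these parameters, provided the matrices used there satisfy (H1) and (H3). We have not recomputed those matrices.

Under the same proviso, Proposition 2 bounds the violation probability by $2e^{-1/(2\kappa\epsilon)}<10^{-3}$. Alternatively, one can keep $\epsilon=0.05$ and use $\gamma=9.6\,\bar\alpha T$ in place of $\hat\gamma=20\,\bar\alpha T$. This reduces the noise part of each margin by about 30%.

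## VI. Conclusions

For switched linear systems under (H1)–(H3), with fixed switching times and an open-loop input, the MTL guarantee follows by stopping one weighted quadratic form. The noise enters through the constant $S$ in (2). The constant printed in [1] is insufficient in general. For nonnegative rates it is sufficient under the asymptotically sharp condition (6).

## Appendix

**Proof of Theorem 1.** By linearity, $x=x^*+d+y$, where $\dot d=Ad$ with $d(0)=x(0)-x^*(0)$, and $y$ is the process of Proposition 2.

Proposition 1 gives $\|d(t)\|_t\le\sqrt{r_i}$ on $I_i$. With probability greater than $1-\epsilon$, we also have $\|y(t)\|_t\le\sqrt\gamma$ for all $t$. If $S>0$, this follows from Proposition 2 and (4), which implies $\gamma>S$. If $S=0$, then $y\equiv0$.

On this event, (H3) gives, for all $k,\nu$ and $t\in I_i$,

$$
|a_{k,\nu}^\top(x-x^*)(t)|\le\frac{e^{-\mu_i(t-t_i)/2}}{z^i_{k,\nu}}\big(\|d(t)\|_t+\|y(t)\|_t\big)\le\Delta_{k,\nu}(t).
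$$

Hence $[[\varphi]](x)\ge[[\varphi_{\gamma}]](x^*)\ge0$. ∎

**Proof of Theorem 2.** In all three examples, $u=0$, $r_0=1$, $z^i=\sqrt{M_i}$ and $x(0)=x^*(0)+1$. Hypotheses (H1), (H2′) and (H3) hold with equality. The nominal trajectory equals $-\Delta$ on the time interval of the specification, so it satisfies $\varphi_{\hat\gamma}$.

*(i)* Choose $\mu>0$ with $(e^\mu-1)/\mu=\kappa$. Take $T=1$, $M_0=1$, $\mu_0=\mu$ and

$$
dx=-\tfrac\mu2x\,dt+dw,\qquad\varphi=\Box_{[0,1]}(x<0).
$$

Then $\bar\alpha=1$, $S=\kappa$ and $\hat\gamma=1/\epsilon$. Let $x^*(t)=-(1+\epsilon^{-1/2})e^{-\mu t/2}$. We obtain

$$
e^{\mu t/2}x(t)=-\epsilon^{-1/2}+\int_0^te^{\mu t'/2}\,dw(t').
$$

The integral is a time-changed Brownian motion whose clock reaches $\kappa$ at $t=1$. By the reflection principle, it exceeds $\epsilon^{-1/2}$ with probability $2Q(1/\sqrt{\kappa\epsilon})$.

*(ii)* Take $dx=dw$ on $[0,\tfrac12)$ and $dx=0$ on $[\tfrac12,1]$. Let

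$$
\mu_0=\mu_1=0,\qquad M_0=1,\qquad M_1=r_1=2\kappa,\qquad\varphi=\Box_{[1/2,1]}(x<0).
$$

Then $\bar\alpha=1$, $g_0=2\kappa$, $S=\kappa$ and $\hat\gamma=1/\epsilon$. Let $x^*\equiv-1-(2\kappa\epsilon)^{-1/2}$. On $[\tfrac12,1]$,

$$
x(t)=w(\tfrac12)-(2\kappa\epsilon)^{-1/2},
$$

which is positive with probability $Q(1/\sqrt{\kappa\epsilon})$.

*(iii)* Take $dx=x\,dt$ on both $[0,1)$ and $[1,2]$. Let

$$
\mu_0=\mu_1=-2,\qquad M_0=M_1=1,\qquad r_1=e,\qquad\varphi=\Box_{[1,2]}(x<0).
$$

Here $\hat\gamma=0$. Let $x^*(t)=-e^{t-1/2}$. Then $x(t)=(1-e^{-1/2})e^t>0$, so $\varphi$ is violated surely. ∎

*Remark.* The failures persist if one requires strict inequality in (H1), positive $\alpha_i$ and positive nominal robustness. Lower each $A_i$ by $\delta$ and replace each zero $\Sigma_i$ by $\delta$. Then raise the threshold in $\varphi$ by an amount $o(1)$ that makes the nominal robustness positive. As $\delta\to0$, the probability that $x(T)$ exceeds the threshold tends to $Q(1/\sqrt{\kappa\epsilon})$ in (i) and (ii), and to $1$ in (iii). These limits exceed $\epsilon$ when $\epsilon<1/2$ and $\kappa$ is large.

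## References

[1] Z. Xu, A. Julius, U. Topcu and J. H. Chow, "Controller synthesis of wind turbine generator and energy storage system with stochastic wind variations under temporal logic specifications," arXiv:1911.11347, 2019.

[2] Z. Xu and Y. Zhang, "Provably correct controller synthesis of switched stochastic systems with metric temporal logic specifications: A case study on power systems," arXiv:2103.14264, 2021.

[3] A. A. Julius and G. J. Pappas, "Probabilistic testing for stochastic hybrid systems," in *Proc. IEEE Conf. Decision and Control*, 2008.

[4] Z. Liu, S. Jafarpour and Y. Chen, "Safety verification of nonlinear stochastic systems via probabilistic tube," arXiv:2503.03328, 2025.

[5] Z. Liu, L. Ma, H. Yu and Y. Chen, "Concentration of stochastic system trajectories with time-varying contraction conditions," arXiv:2604.01403, 2026.

[6] L. Ma, Z. Liu, G. Chou and Y. Chen, "Feedback motion planning for stochastic nonlinear systems with signal temporal logic specifications," arXiv:2605.02361, 2026.

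[7] H. J. Kushner, *Stochastic Stability and Control*. Academic Press, 1967.

[8] J. P. Hespanha and A. S. Morse, "Stability of switched systems with average dwell-time," in *Proc. IEEE Conf. Decision and Control*, 1999.

[9] I. Pinelis, "Optimum bounds for the distributions of martingales in Banach spaces," *Ann. Probab.*, vol. 22, no. 4, pp. 1679–1706, 1994.

[10] Z. Song and R. Zhang, "A matrix Lee-Sidford barrier and faster semidefinite programming," arXiv:2611.30757, 2026.

[11] O. Kallenberg and R. Sztencel, "Some dimension-free features of vector-valued martingales," *Probab. Theory Related Fields*, vol. 88, 1991.

[12] J. van Neerven and M. Veraar, "Maximal inequalities for stochastic convolutions and pathwise uniform convergence of time discretisation schemes," arXiv:2006.06964, 2020.

[13] G. E. Fainekos and G. J. Pappas, "Robustness of temporal logic specifications for continuous-time signals," *Theoret. Comput. Sci.*, vol. 410, 2009.
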